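\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Law}{\operatorname{Law}}

\begin{document}
\title{A One-Step Proof of the Dynamic Programming Principle\\
for Mean-Field Controls with Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dynamic programming principle (DPP) for mean-field controls (MFCs) with
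learning, due to Gu, Guo, Wei and Xu, is a Bellman equation for the integrated Q
(IQ) function. Its known proofs first convert the MFC into a control problem on
probability measures, and then solve for the Bellman equation of the converted
problem. In this paper, we show that the conversion can be left out. Erasing the
first step of the representative agent's trajectory leaves a trajectory of the
same system, and one supremum then gives the DPP. The proof uses no series of
integrated rewards, no value function, no $\epsilon$-optimal controls and no
fixed point theorem. It covers the original theorem in full, and needs only that
each total discounted reward be integrable. Finally, we give a three-state
example to which the proof applies although the conversion returns the wrong
value.
\end{abstract}

\section{Introduction}

\paragraph{DPP.}
The DPP of \citet{Bellman} splits an optimal value into an immediate reward and
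the optimal value of what remains. In reinforcement learning (RL) it is usually
written for the Q function, and in this form it supplies the update rule of
Q-learning \citep{SB}.

\paragraph{MFCs with learning and DPP.}
In an MFC, the transitions and rewards of a representative agent depend on the
laws of her state and of her action. \citet{GGWX23}, in a paper first circulated
in 2019, identified the Q function suited to this setting. Their IQ function
$Q(\mu,h)$ takes as arguments a state distribution $\mu$ and a local policy $h$.
Their main theorem (``DPP for IQ function'', Section~3.3 of the arXiv version)
states that
\[
Q(\mu,h)=\widehat r(\mu,h)+\gamma\sup_{h'}Q(\Phi(\mu,h),h'),
\]
where $\widehat r(\mu,h)$ is the mean of the first reward and $\Phi(\mu,h)$ is the
law of the next state. The coefficients are only measurable, and the rewards may
be random and unbounded.

\paragraph{A one-step proof.}
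We prove this theorem directly from the definition of $Q$, with no intermediate
lemma. Once the first step of a trajectory is erased, the rest is a trajectory
started from $\Phi(\mu,h)$. Moreover, every way of controlling the system from
$\Phi(\mu,h)$ occurs as such a rest. These two observations are the whole proof,
which is given in Section~\ref{sec:dpp}.

\paragraph{Relation to existing works.}
The proof in \citet{GGWX23} follows the finite-horizon approach of \citet{PW} and
has four stages:
\begin{enumerate}
\item[(i)] a flow lemma, $\mu_{t+1}=\Phi(\mu_t,h_t)$ for all $t$;
\item[(ii)] a representation of the expected total reward as the deterministic
series $\sum_t\gamma^t\widehat r(\mu_t,h_t)$;
\item[(iii)] the relation $v=\sup_hQ(\cdot,h)$ for the value function, proved by
two inequalities with $\epsilon$-optimal controls;
\item[(iv)] the relation $Q=\widehat r+\gamma\,v\circ\Phi$, obtained by
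reindexing the series.
\end{enumerate}
The simplest earlier proof that we know is in \citet[Section~3]{GGWX21}, where it
is written for finite spaces. It shortens (iii) to an iterated supremum and keeps
all four stages. \citet{MP}, \citet{CLT}, \citet{Bauerle} and the monograph of
\citet{CL} also pass to a decision problem on measures. They allow common noise,
which we do not, and they work with bounded rewards under continuity assumptions.
\citet{SC} adapt the argument of \citet{GGWX23} to sparse graphs.

The ideas that we use are classical. Splitting off the first reward is the
textbook way to evaluate a policy \citep[Chapter~3]{SB}. Iterating suprema is
the usual proof of the deterministic principle of optimality
\citep{SLP,Kamihigashi}. Deriving a DPP from stability properties of the laws of
controlled paths is the method of \citet{DPT} in continuous time. Our identity
\eqref{eq:onestep} can also be read off from a display in the proof of
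\citet{GGWX23}, who deduce it from (i) and (ii). The contribution here is the
shorter route: \eqref{eq:onestep} holds by the definition of the dynamics, and it
gives the theorem at once.

\paragraph{Outline of the paper.}
Section~\ref{sec:frame} sets up the model. Section~\ref{sec:dpp} proves the DPP
for the IQ function and deduces the DPP for the value function.
Section~\ref{sec:compare} compares the proof with the earlier ones and gives the
three-state example.

\paragraph{Notations.}
Metric spaces carry their Borel $\sigma$-fields. $\Pc(X)$ is the set of
probability measures on $X$, with the $\sigma$-field generated by the maps
$\mu\mapsto\mu(C)$ for measurable $C\subset X$. We write $\Law(\xi)$ for the law
of a random variable $\xi$, and $\delta_x$ for the point mass at $x$.

\section{The Framework of MFCs with Learning}\label{sec:frame}

This section only defines the objects that appear in the theorem. The model is
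that of \citet{GGWX23}.

\subsection{Controls and Trajectories}

The state space $\Sc$ and the action space $\A$ are compact metric spaces, and
$\gamma\in(0,1)$. Transitions and rewards are given by measurable maps
\[
P:\Sc\times\Pc(\Sc)\times\A\times\Pc(\A)\to\Pc(\Sc),\qquad
R:\Sc\times\Pc(\Sc)\times\A\times\Pc(\A)\to\Pc(\R).
\]
Let $\Hc$ be the set of \emph{local policies}, that is, measurable maps
$h:\Sc\to\Pc(\A)$. Let $\Pi_1$ be the set of relaxed feedback controls from time
$1$ on, that is, sequences $\pi=\{\pi_t\}_{t\ge1}$ of measurable maps
$\pi_t:\Sc\times\Pc(\Sc)\to\Pc(\A)$.

A \emph{trajectory for} $(\mu,h,\pi)\in\Pc(\Sc)\times\Hc\times\Pi_1$ is a sequence
of random variables $s_0,a_0,r_0,s_1,a_1,r_1,\dots$ such that $s_0\sim\mu$ and,
each conditionally on all the variables listed before it,
\begin{equation}\label{eq:dyn}
a_t\sim h_t(s_t),\qquad
r_t\sim R(s_t,\mu_t,a_t,\nu_t),\qquad
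s_{t+1}\sim P(s_t,\mu_t,a_t,\nu_t),\qquad t\ge0.
\end{equation}
Here $\mu_t=\Law(s_t)$, $\nu_t=\Law(a_t)$, $h_0=h$, and
$h_t=\pi_t(\cdot,\mu_t)$ for $t\ge1$.

A trajectory exists and is unique in law, as any definition of $Q$ presupposes.
Indeed, each kernel in \eqref{eq:dyn} is fixed by the law of the earlier
variables, so the kernels are determined one after another. By the Ionescu Tulcea
theorem \citep[Theorem~6.17]{Kallenberg}, an initial law and a sequence of
probability kernels, each giving one coordinate from the preceding ones,
determine a unique law on the infinite product.

The pair $(s_0,a_0)$ has law $\mu(ds)h(s)(da)$, so
$\nu_0=\int h(s)\,\mu(ds)$. Thus the law of $s_1$, and the mean of $r_0$ when
$r_0$ is integrable, are
\begin{align}
\Phi(\mu,h)&:=\int_{\Sc}\mu(ds)\int_{\A}h(s)(da)\,P(s,\mu,a,\nu_0),
\label{eq:Phi}\\
\widehat r(\mu,h)&:=\int_{\Sc}\mu(ds)\int_{\A}h(s)(da)
\int_{\R}r\,R(s,\mu,a,\nu_0)(dr).\label{eq:rhat}
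\end{align}
Neither depends on $\pi$.

\subsection{Assumptions}

The standing hypothesis of \citet{GGWX23} is the following.

\medskip\noindent\textbf{Assumption (A).} For every $\mu\in\Pc(\Sc)$,
$\displaystyle\sup_{(h,\pi)\in\Hc\times\Pi_1}
\E\Big[\sum_{t\ge0}\gamma^t|r_t|\Big]<\infty$.

\medskip\noindent We shall use only this consequence of it.

\medskip\noindent\textbf{Assumption (A$_0$).} For every $(\mu,h,\pi)$, the series
$G:=\sum_{t\ge0}\gamma^tr_t$ converges almost surely, and $G$ is integrable.

\begin{Remark}[Conventions]\label{rem:conv}
\citet{GGWX23} state (A) for controls $\{\pi_t\}_{t\ge0}$. This is the same
condition, because $\pi_0$ acts only through $h=\pi_0(\cdot,\mu)$, and every
$h\in\Hc$ is of this form. For the same reason, their requirement that the
elements of $\Hc$ respect (A) excludes no $h$ when (A) holds. They leave open the
joint conditional law of $(r_t,s_{t+1})$. In \eqref{eq:dyn} it is the product
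law. Any other kernel of $(s_t,\mu_t,a_t,\nu_t)$ with marginals $R$ and $P$ may be
used, with no change in the proof below.
\end{Remark}

\section{DPP for MFCs with Learning}\label{sec:dpp}

\subsection{DPP for the IQ Function}

\begin{Definition}[IQ function]
Let $Q^\pi(\mu,h):=\E[G]$, computed along a trajectory for $(\mu,h,\pi)$. The IQ
function is $Q(\mu,h):=\sup_{\pi\in\Pi_1}Q^\pi(\mu,h)$.
\end{Definition}

Under (A$_0$) the function $Q$ takes values in $(-\infty,+\infty]$. Under (A),
both $Q(\mu,h)$ and $\sup_hQ(\mu,h)$ are finite.

\begin{Theorem}[DPP for the IQ function]\label{thm:main}
Assume \textup{(A)}, or only \textup{(A$_0$)}. Then for all $\mu\in\Pc(\Sc)$ and
$h\in\Hc$,
\begin{equation}\label{eq:bellman}
Q(\mu,h)=\widehat r(\mu,h)+\gamma\sup_{h'\in\Hc}Q(\Phi(\mu,h),h').
\end{equation}
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $(\mu,h)$ and put $\mu':=\Phi(\mu,h)$. For $\pi\in\Pi_1$, define
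\[
h':=\pi_1(\cdot,\mu')\in\Hc,\qquad \pi':=\{\pi_{t+1}\}_{t\ge1}\in\Pi_1.
\]
Take a trajectory for $(\mu,h,\pi)$ and erase $s_0,a_0,r_0$. For $t\ge1$ the
conditional laws \eqref{eq:dyn} do not involve the erased variables, so by the
tower property they remain valid. Since $s_1\sim\mu'$, the remaining sequence
$s_1,a_1,r_1,\dots$ is a trajectory for $(\mu',h',\pi')$. Its total reward $G'$
satisfies $G=r_0+\gamma G'$. Both $G$ and $G'$ are integrable, hence so is $r_0$,
and
\begin{equation}\label{eq:onestep}
Q^\pi(\mu,h)=\widehat r(\mu,h)+\gamma\,Q^{\pi'}(\mu',h').
\end{equation}
Every pair $(h',\pi')\in\Hc\times\Pi_1$ comes from some $\pi$: take
$\pi_1(s,\cdot)\equiv h'(s)$ and $\pi_{t+1}=\pi'_t$ for $t\ge1$. The supremum of
\eqref{eq:onestep} over $\pi$ is therefore \eqref{eq:bellman}.
\end{proof}

\begin{Remark}
The point $\mu'$ is not random, so a single local policy $h'$ is chosen at
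time~$1$, and $Q$ is never integrated. This is why neither a measurable selection
nor the measurability of $Q$ is needed. The topologies of $\Sc$ and $\A$ play no
role either, and the proof holds for arbitrary measurable spaces.
\end{Remark}

\subsection{DPP for the Value Function}

The value function $v(\mu)$ is the supremum of $\E[G]$ over all controls
$\{\pi_t\}_{t\ge0}$, with $s_0\sim\mu$. It was not used above, and its DPP, also
due to \citet{GGWX23}, now follows.

\begin{Corollary}[DPP for the value function]\label{cor:v}
Under \textup{(A$_0$)}, for all $\mu\in\Pc(\Sc)$,
\[
v(\mu)=\sup_{h\in\Hc}\big\{\widehat r(\mu,h)+\gamma\,v(\Phi(\mu,h))\big\}.
\]
\end{Corollary}

\begin{proof}[Proof of Corollary \ref{cor:v}]
By Remark~\ref{rem:conv}, $v(\mu)=\sup_{(h,\pi)}Q^\pi(\mu,h)=\sup_hQ(\mu,h)$.
Take the supremum over $h$ in \eqref{eq:bellman}.
\end{proof}

\section{The Earlier Proofs Revisited}\label{sec:compare}

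\subsection{One Step vs Four Stages}

Table~\ref{tab} matches the proof of Theorem~\ref{thm:main} against the stages
listed in the introduction. The shift of time by one unit is common to all three
proofs. Applying it to the trajectory makes the passage to the deterministic
series unnecessary. Applying it from one IQ function to the next makes the
passage through $v$ unnecessary.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l||l|l|l|}
\hline
Stage & \citet{GGWX23} & \citet{GGWX21} & This paper\\
\hline
(i) law of $s_{t+1}$ & lemma, all $t$ & lemma, all $t$
  & only $t=0$, which defines $\Phi$\\
(ii) deterministic series & lemma & lemma & not used\\
(iii) relation of $v$ to $Q$ & $\epsilon$-optimal controls & iterated supremum
  & not used\\
(iv) shift and supremum & series, giving $v$ & series, giving $v$
  & trajectory, giving $Q$\\
\hline
\end{tabular}
\caption{Ingredients of three proofs of the Bellman equation
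\eqref{eq:bellman}.}\label{tab}
\end{table}

\subsection{An Example Where the Series Fails}

Stage (ii) is the identity
\begin{equation}\label{eq:series}
Q^\pi(\mu,h)=\sum_{t\ge0}\gamma^t\,\widehat r(\mu_t,h_t),
\end{equation}
which holds under (A) by Fubini's theorem. One might suspect that our proof uses
it implicitly. The next example, a mean-field version of the gambler's doubling
strategy, shows that it does not: (A$_0$) holds and \eqref{eq:series} is false.
The example is not needed for Theorem~\ref{thm:main}.

\begin{Example}
Let $\Sc=\{L,W,O\}$, for ``lose'', ``win'' and ``out''. There is a single action,
so we drop $h$ and $\pi$ from the notation. From $L$ the agent moves to $L$ or to
$W$, each with probability $1/2$. From $W$ and from $O$ she moves to $O$. Define
$\beta>0$ by $2^\beta=2/\gamma$. Put $c(\mu)=\mu(L)^{-\beta}$ if $\mu(L)>0$, and
$c(\mu)=0$ otherwise. The reward at time $t$ is $-c(\mu_t)$ in state $L$,
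$c(\mu_t)$ in state $W$, and $0$ in state $O$.

Since $\mu_t(L)=2^{-t}\mu(L)$, we have $\gamma^tc(\mu_t)=2^tc(\mu)$. An agent
starting in $O$ receives $G=0$. An agent starting in $L$ or $W$ visits $W$ at an
almost surely finite time $\tau\ge0$, and receives
\[
G=c(\mu)\Big(2^\tau-\sum_{0\le t<\tau}2^t\Big)=c(\mu).
\]
Hence (A$_0$) holds, and
\[
Q(\mu)=c(\mu)\big(\mu(W)+\mu(L)\big),\qquad
\widehat r(\mu)=c(\mu)\big(\mu(W)-\mu(L)\big),\qquad
\gamma\,Q(\Phi(\mu))=2c(\mu)\,\mu(L).
\]
These satisfy \eqref{eq:bellman}, as Theorem~\ref{thm:main} asserts. On the other
hand, $\mu_t(W)=\mu_t(L)$ for $t\ge1$, so $\widehat r(\mu_t)=0$ for $t\ge1$. At
$\mu=\delta_L$, therefore,
\[
Q(\delta_L)=1,\qquad\text{whereas}\qquad
\sum_{t\ge0}\gamma^t\,\widehat r(\mu_t)=-1.
\]
There is no conflict with \citet{GGWX23}. Starting from $\delta_L$ we have
$\E[\gamma^t|r_t|]=2$ for all $t\ge1$, so (A) fails.
\end{Example}

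\end{document}
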